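# Entropy Rate Of Typical Logistic Symbol Sources & A $1/n$ Limit On Its Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign sequence of the logistic map is a standard test for entropy rate estimators. Chattopadhyay and Lipson use it to demonstrate an algorithm whose stated error on $n$ symbols is $O(\log n/n^{1/3})$. We determine how far the error can be reduced on this source, with the parameter unknown and the initial point uniformly distributed. No estimator has error $o(1/n)$ in probability on a positive measure set of chaotic parameters. Conversely, an estimator designed for this family has error $O(\log^2 n/n)$ in probability for almost every parameter. Its error is $O(1/n)$ outside a parameter-dependent set of lengths of arbitrarily small logarithmic density. The optimal exponent at typical chaotic parameters is therefore $1$. No distribution-free version exists: confidence intervals that are valid across the family at each given length cannot shrink at chaotic parameters.

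## I. Motivation, Background & Contribution

Entropy estimators are judged on sources whose entropy can be found by other means. The iteration $x\mapsto 1-ax^2$, observed through the sign of $x$, is a common choice, since its entropy rate in the chaotic regime is a Lyapunov exponent. Estimators have been compared on it numerically [2]–[4], but to our knowledge the best achievable error has not been identified. The minimax theory for finite Markov chains [5] does not cover it.

Chattopadhyay and Lipson [1] ask whether entropy can be estimated faster if one does not also compress the data. They state the rate $O(\log n/n^{1/3})$ for probabilistic automata, and then apply their algorithm to the logistic source. We find the limit of improvement on that source.

- **Lower bound (Theorem 3).** For any estimator and almost every chaotic parameter, the error is not $o_P(1/n)$. This remains true if a set of lengths of sufficiently small logarithmic density is ignored.
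- **Upper bound (Theorem 4).** An estimator that knows the family, but not the parameter, has error $O_P(\log^2n/n)$ for almost every parameter. Outside a set of lengths of arbitrarily small logarithmic density, its error is $O_P(1/n)$.
- **Confidence bounds (Theorem 5).** At any fixed length, a $(1-\alpha)$-confidence interval valid for almost every parameter contains $0$ with probability at least $1-\alpha$.

Two lines of work are closest. Recovering the parameter from extremal substrings is an idea from chaos-based cryptanalysis [6], [7]. Baladi, Benedicks and Schnellmann [8] prove that averages of $\tfrac12$-Hölder observables are $\tfrac12$-Hölder in the parameter, up to logarithms, on suitable parameter sets. Their lower bound concerns a specially chosen observable at Misiurewicz–Thurston parameters, which form a countable set. We need both directions for the unbounded observable $\log|2x|$ at typical parameters, and we prove the versions required. Dobbs and Korepanov [9] study a related question: the time needed to see a macroscopic change in time averages near Misiurewicz parameters.

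### A. Key Insight

In $n$ steps the orbit passes within about $1/n$ of the turning point, and so within $1/n^2$ of its largest possible value. The symbols that follow locate the parameter to order $n^{-2}$, and we show that nothing else in the stream does better. The invariant density has inverse square root spikes [10]. Moving them by $n^{-2}$ moves mass of order $1/n$. The main work is to show that the resulting changes in entropy do not cancel. For this we invert a half-order integral; half-order calculus was applied to this family in [11].

### B. Logistic Sources & Their Entropy Rate

After rescaling, the map is $f_a(x)=a-x^2$ on $I=[-a,a]$, and we take $a\in(1,2)$. Let $x_0$ be uniform on $I$, let $x_{k+1}=f_a(x_k)$, and let $s_k=\operatorname{sgn}x_k$. We observe $s=s_0\cdots s_{n-1}$, whose law is $P_a$. Logarithms are natural, and $\ell(x)=\log|2x|$.

A parameter is *regular* if $f_a$ has an attracting cycle. The cycle then attracts almost every orbit, and the entropy rate is $H(a)=0$. A parameter is *chaotic* if $f_a$ has an invariant probability $\mu_a=\rho_a\,dx$. This measure is unique and ergodic, and almost every orbit equidistributes for it. The entropy rate of the stationary symbol process is then [12], [13]
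$$H(a)=\int\ell\,d\mu_a>0.$$
Almost every parameter is regular or chaotic [14]. Chaotic parameters have positive measure [15], and regular ones are open and dense [16].

The *logarithmic averages* of a sequence $e_n$ are $(\log N)^{-1}\sum_{n\le N}e_n/n$. The lower logarithmic density of a set is the lower limit of these averages for its indicator. We use $O_P$ and $o_P$ for orders in probability.

## II. Logistic Maps & Symbol Statistics

**Notation 1.** Write $f=f_a$, $\mu=\mu_a$, $\rho=\rho_a$, $H=H(a)$, and
$$c_j=f^j(0),\quad d_j=(f^j)'(a),\quad D_j=|d_j|,\quad S_j=\sum_{i=0}^{j-1}\frac{D_i}{|c_{i+1}|},\quad J_j=\sum_{i=0}^{j}\frac1{d_i}.$$
The operator $\mathcal L$ pushes densities forward by $f$, and $\nu_k$ is the density of $x_k$. Put $\langle\varphi,\psi\rangle=\int\varphi\psi\,dx$, $T_h\psi(y)=\psi(y-h)$, and
$$\|\psi\|_*=\sup_{h\ne0}|h|^{-1/2}\|T_h\psi-\psi\|_1.$$
For $\psi$ supported in $[-2,2]$ we have $\|\psi\|_1\le\|\psi\|_*\le2\operatorname{Var}\psi$, with variation taken over $\mathbb R$. Lipschitz norms include the supremum.

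We use the following published results. For almost every chaotic $a$ there are $\gamma>0$, $M\ge1$ and $p\ge1$ such that:

- **(K1)** $D_j\ge e^{\gamma j}/M$ and $|c_j|\ge1/(Mj^2)$ for $j\ge1$ [17].
- **(K2)** $N^{-1}\sum_{j=1}^N\varphi(c_j)\to\mu(\varphi)$ for continuous $\varphi$, and for $\varphi=\ell$ [18].
- **(K3)** $J=\lim J_j$ is nonzero [19].
- **(K4)** Subintervals of $I$ on which $f^j$ is monotone have length at most $Me^{-\gamma j}$ [20].
- **(K5)** $|I\cap f^{-k}B|\le M|B|^{1/2}$ for all $k$ and all Borel sets $B$ [21], [12, Ch. V].
- **(K6)** The support $A$ of $\mu$ is a cycle of $p$ intervals, with $0$ in its interior and with periodic points dense. Also $\rho\ge1/M$ on $A$, and $|I\setminus f^{-k}A|\le Me^{-\gamma k}$ [12, Chs. III, V], [22].
- **(K7)** The map $f^p$ mixes exponentially on these intervals [23]. Thus, for Lipschitz $\varphi_1,\varphi$ with $\mu(\varphi)=0$,
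$$\Big|\int\varphi_1\sum_{i<p}\varphi\circ f^{k+i}\,d\mu\Big|\le Me^{-\gamma k}\|\varphi_1\|_{\rm Lip}\|\varphi\|_{\rm Lip}.$$

Taking $B=[a-\delta^2,a]$ in (K5) gives
$$|\{x\in I:|f^kx|\le\delta\}|\le M\delta.\tag{1}$$
By (K1) and (K2), both $D_j$ and $S_j$ equal $e^{jH+o(j)}$.

**Definition 1 (Uniform Class).** Fix a Borel set of full measure among chaotic parameters on which these facts hold. The class $\Lambda=\Lambda(\gamma,M)$ consists of its members that satisfy (K1), (K4) and (K5) with these constants, together with
$$S_j\le Me^{\gamma j}D_j\quad(j\ge0),\qquad \mu[-\delta,\delta]\ge\delta/M\quad(0<\delta\le1).$$

These classes are Borel, and countably many of them cover almost all chaotic parameters. In all lemmas about $f$, and in Theorems 1 and 2, we assume $a\in\Lambda$. Constants $C,\beta>0$ may change between lines. In Section II-A they depend only on $\gamma$ and $M$; later they may also depend on $a$.

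### A. Indistinguishable Sources

The first lemma is a distortion estimate in the style of Tsujii [24].

**Lemma 1 (Shadowing).** There is $\epsilon_0>0$ with the following property. If $r=|u|+|t|$ and $rS_j\le\epsilon_0$, then the points $y_i=f_{a+t}^i(a+u)$ satisfy
$$y_j=c_{j+1}+d_j\big(u+(J_j-1)t+O(r^2S_j)\big),\qquad\sum_{i<j}\Big|\frac{y_i}{c_{i+1}}-1\Big|\le\frac14.$$
For $t=0$, we have $(f^j)'(a+u)/d_j\in[\frac12,2]$, and the derivative of $\log|(f^j)'|$ at $a+u$ is at most $4S_j$ in modulus.

*Proof.* The numbers $z_i=(y_i-c_{i+1})/d_i$ obey
$$z_0=u,\qquad z_{i+1}=z_i+\frac t{d_{i+1}}+\frac{d_iz_i^2}{2c_{i+1}}.$$
Let $C_0$ bound $\sum_i1/D_i$, and put $\epsilon_0=1/(8C_0)$. Induction gives $|z_i|\le2C_0r$ for $i\le j$, which yields both displayed claims. The rest follows from the chain rule. ∎

**Definition 2 (Branches, Halves & Ages).** A *branch* of order $k\ge1$ is a maximal interval $Z\subset I$ on which $f^k$ is monotone. Branches correspond to the possible words $s_0\cdots s_{k-1}$.

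Put $v_Z=\mathcal L^k1_Z$. Since $f^k$ has negative Schwarzian derivative, $v_Z^{-1/2}$ is concave on $f^kZ$, so $v_Z$ is convex there (cf. [25]). Cut $v_Z$ at its minimum into two *halves*. Each half belongs to an endpoint $z$ of $Z$ and is nonincreasing away from $f^kz$.

The endpoint and its half have *age* $j\le k$ if $f^{k-j}z=0$, and age $j=k+1$ if $z=\pm a$. In both cases $f^kz=c_j$.

**Lemma 2 (Branch Estimates).** For every order $k$:

1. The branches with an endpoint of age $j$ have total length at most $Ce^{-\gamma j}$.
2. The halves $v$ of age $j$ satisfy $\sum_v\|T_hv-v\|_1\le Ce^{-\gamma j/2}\sqrt{|h|}$.
3. $\|\mathcal L^k\psi\|_*\le C\operatorname{Var}\psi$ for $\psi$ supported in $I$.

*Proof.* If $Z$ has an endpoint of age $j\le k$, then (K4) places $f^{k-j}Z$ within $Me^{-\gamma j}$ of $0$. Eq. (1) then gives part 1. For age $k+1$, use (K4) directly.

For part 2, take $h>0$. Let $\delta\le a$ be maximal such that $f^j$ is monotone on $[0,\delta]$ with image of length at most $h$. If $\delta^2S_{j-1}\le\epsilon_0$, Lemma 1 gives $h\ge\delta^2D_{j-1}/2$. Otherwise it gives
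$$h\ge\epsilon_0D_{j-1}/(2S_{j-1})\ge e^{-\gamma j}/C,$$
while $\delta\le Me^{-\gamma j}$ by (K4). In either case $\delta\le Ce^{-\gamma j/2}\sqrt h$.

For a half $v$, the norm $\|T_hv-v\|_1$ is twice its mass within $h$ of $c_j$. For $j\le k$ this mass comes from points with $|f^{k-j}x|\le\delta$, so Eq. (1) bounds the total. Each of the two halves of age $k+1$ has such mass at most $\delta^2$.

For part 3, decomposition into level sets reduces us to $\psi=1_Q$ with $Q$ an interval. Then $\mathcal L^k\psi$ is a sum of complete halves and at most four monotone pieces dominated by $\mathcal L^k1_I$. Apply part 2 to the former and (K5) to the latter. ∎

The Cesàro averages of $\nu_k$ converge weakly to $\rho$. By part 3 they are precompact in $L^1$. Hence they converge in $L^1$, and $\|\rho\|_*\le C$.

**Theorem 1 (Indistinguishability).** For $a\in\Lambda$ and every $b\in(1,2)$,
$$\|P_a-P_b\|_{\rm TV}\le Cn\sqrt{|a-b|}.$$

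*Proof.* Let $\Delta_k$ be the $L^1$ distance between the two laws of $(s_0,\dots,s_{k-1},x_k)$. Then $\Delta_0\le2|a-b|$. Applying the same step to both laws cannot increase their distance. A step of $f_b$ is a step of $f_a$ followed by translation by $b-a$. Therefore
$$\Delta_{k+1}\le\Delta_k+\sum_Z\|T_{b-a}v_Z-v_Z\|_1,$$
where $Z$ ranges over branches of order $k+1$. Lemma 2 bounds the sum by $C\sqrt{|a-b|}$. ∎

**Lemma 3 (Flatness At The Turning Point).** Let $t>0$ be small and $L=\log(1/t)$. On $[-L^{-5},L^{-5}]$, each of $\rho,\nu_0,\nu_1,\dots$ is within $t$ in $L^1$ of a function with values in $[0,C]$ and Lipschitz constant at most $CL^4$.

*Proof.* The case of $\nu_0$ is trivial. From any other $\nu_k$, discard the branches with an endpoint of age above $L^2$. This removes mass at most $t/2$. By (K1), the remaining image intervals have no endpoint in $(-d,d)$, where $d=1/(ML^4)$.

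The remaining density is thus convex and nonnegative on $(-d,d)$, with integral at most $Md$. It is therefore at most $2M$ on $[-d/2,d/2]$, and has Lipschitz constant at most $C/d$ on $[-d/4,d/4]$. For $\rho$, use a Cesàro average within $t/2$ of it. ∎

### B. Mixing & Cumulative Expansion

Convolution with a fixed smooth kernel at scale $h$ gives a function $\psi_h$ with
$$\|\psi_h-\psi\|_1\le\sqrt h\,\|\psi\|_*,\qquad\operatorname{Var}\psi_h\le Ch^{-1/2}\|\psi\|_*,\qquad\|\psi_h'\|_\infty\le Ch^{-2}\|\psi\|_*.$$
Taking $h=|B|$ shows that
$$\int_B|\psi|\le C\|\psi\|_*\sqrt{|B|}.\tag{2}$$

**Lemma 4 (Mixing From Rough Densities).** For $\psi$ supported in $I$ and $\varphi$ Lipschitz,
$$\Big|\sum_{i<p}\langle\varphi-\mu(\varphi),\mathcal L^{k+i}\psi\rangle\Big|\le Ce^{-\beta k}\|\varphi\|_{\rm Lip}\|\psi\|_*.$$

*Proof.* Normalize both norms to $1$. Put $\varphi_1=\psi_h/\max(\rho_{h^2},1/M)$, where subscripts denote smoothing. Since $\rho\ge1/M$ on $A$, we have $\|\varphi_1\rho-\psi1_A\|_1\le C\sqrt h$. Also $\|\varphi_1\|_{\rm Lip}\le Ch^{-5}$. By (K7), the contribution of $\psi1_A$ is at most $C(\sqrt h+h^{-5}e^{-\gamma k})$. A suitable $h$ makes this exponentially small.

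To include the complement of $A$, replace $\psi$ by $\psi_h1_I$, at cost $C\sqrt h$, and push it forward $\lfloor k/2\rfloor$ steps. The result has $\|\cdot\|_*\le Ch^{-1/2}$ by Lemma 2. Its mass outside $A$ is at most $Ch^{-1/2}e^{-\gamma k/2}$ by (K6). Apply the first paragraph to the remaining steps and optimize $h$. ∎

The next functional treats a Birkhoff sum as a distribution, as in [26].

**Lemma 5 (Cumulative Expansion).** For $\psi$ supported in $I$ with $\|\psi\|_*<\infty$, the series $\sum_{k\ge0}\langle\ell-H,\mathcal L^k\psi\rangle$ has bounded partial sums and a Cesàro sum $\Phi(\psi)$. We have
$$\Phi(\psi)=\langle\log|(f^j)'|-jH,\psi\rangle+\Phi(\mathcal L^j\psi).\tag{3}$$
If $\psi=\psi_1-\mathcal L^j\psi_2$ with $\|\psi_1\|_*+\|\psi_2\|_*\le K$, then for all $R\ge2$, uniformly in $j$,
$$|\Phi(\psi)|\le C\big(\|\psi\|_1\log^2R+K/R\big).\tag{4}$$

*Proof.* Let $\ell_\epsilon(x)=\ell(\max(|x|,\epsilon))$, so that $\ell_\epsilon(x)-\ell(x)=\int_0^\epsilon1_{|x|\le u}\,du/u$. By Eqs. (1) and (2), replacing $\ell$ by $\ell_\epsilon$ changes each term by at most $CK\sqrt\epsilon$. It changes $\mu(\ell)$ by at most $C\sqrt\epsilon$.

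With $\epsilon$ exponentially small in $k$, Lemma 4 shows that $p$ consecutive terms starting at $k$ sum to $O(Ke^{-\beta k})$. The partial sums thus converge exponentially along each residue class modulo $p$, and $\Phi$ is the mean of these limits. Eq. (3) follows by separating the first $j$ terms.

For Eq. (4), keep the first $C\log R$ terms, so that the tail is $O(K/R)$. Taking $\epsilon=R^{-4}$ bounds each kept term by $C(\|\psi\|_1\log R+K/R^2)$. ∎

In particular, $\Phi$ is continuous under $L^1$ convergence with bounded $\|\cdot\|_*$.

### C. Locating The Parameter

Fix a sufficiently small $\epsilon_1\le\epsilon_0$, and let $j(\delta)$ be the largest $j$ with $\delta^2S_j\le\epsilon_1$. As $\delta\to0$,
$$j(\delta)\asymp\log(1/\delta),\qquad D_{j(\delta)}=\delta^{-2+o(1)}.\tag{5}$$

**Lemma 6 (Closest Approach).** $\min_{k\le n/2}|x_k|=O_P(1/n)$.

*Proof.* Let $\delta=z/n$ with $z$ fixed, and let $j=j(\delta)$. By Lemma 1 and (K1), no point of $[-\delta,\delta]$ returns to it within $j$ steps. At any given later time, the returning points have values of $x^2$ in a set of measure at most $2M\delta/D_j$, by Lemma 1 and Eq. (1). So the points themselves have measure at most $\delta^{3/2-o(1)}$. Lemma 3, with $t=\delta^2$, now gives
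$$\Pr(|x_k|\le\delta,\ |x_{k'}|\le\delta)\le\delta^{3/2-o(1)}\qquad(k\ne k').$$

Put $\varphi=(1-|x|/\delta)_+$. Choose $\lfloor n/(5p)\rfloor$ consecutive blocks of $p$ times in $[n/4,n/2]$. Let $Y_i$ be the sum of $\varphi(x_k)$ over block $i$, and let $Y=\sum Y_i$. Lemma 4 gives $EY_i=p\mu(\varphi)+o(n^{-3})$, so $EY\ge z/C$ for large $n$.

Apply Lemma 4 also to $\psi=\varphi\nu_k$, for which $\|\psi\|_*=O(n)$. It shows that blocks at least $\log^2n$ apart have covariance $o(n^{-3})$. The $O(n\log^2n)$ remaining pairs of distinct times contribute $o(1)$, by the first paragraph. The variance of $Y$ is therefore at most $EY+o(1)$. Chebyshev's inequality gives $\Pr(Y=0)\le C/z+o(1)$. ∎

Order symbol sequences $w$ lexicographically by the numbers $w_i\prod_{l<i}(-w_l)$. The itinerary of a point is then nondecreasing in the point. The *kneading sequence* $\mathbf K(b)$ is the itinerary of $b$ under $f_b$. It is nondecreasing in $b$ [27].

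**Definition 3 (Exclusion).** The string $s$ *excludes* $b$ if some suffix of $s$ exceeds the prefix of $\mathbf K(b)$ of the same length.

Since $x_k\le a$, no $b\ge a$ is excluded. If $b$ is excluded, so is every smaller parameter.

**Lemma 7 (Exclusion By A Close Approach).** We have $J>0$. For small $\delta$ and $|x|\le\delta$, the itinerary of $f(x)$ exceeds $\mathbf K(a-4\delta^2/J)$ within $O(\log(1/\delta))$ symbols.

*Proof.* Put $t=-4\delta^2/J$ and $j=j(\delta)$. Let $Y_i$ be the closed interval between
$$y_i=f^{j+i}(a-x^2)\quad\text{and}\quad y_i'=f_{a+t}^{j+i}(a+t).$$
For small $\epsilon_1$, Lemma 1 shows that both itineraries share their first $j$ symbols with $\mathbf K(a)$, and that $(y_0-y_0')/d_j\ge\delta^2$. By Eq. (5), the interval $Z=Y_0\cap I$ has length at least $\delta^{o(1)}$.

Let $i_0=\lfloor\frac12\log(1/\delta)\rfloor$. Suppose that $i\le i_0$ and that $Y_0,\dots,Y_{i-1}$ avoid $0$. Each $Y_{l+1}$, for $l<i$, is then $f(Y_l)$ with one endpoint moved by $t$. Hence $f^iZ$ lies within $4^i|t|\le\delta$ of $Y_i$, and (K5) forces $|Y_i|>|t|$. These endpoint moves therefore never reverse the order of the two points. So the sign of $y_i-y_i'$ is the product of $-w_l$ over the common symbols $w_l$ so far.

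Suppose that every $Y_i$ with $i<i_0$ avoided $0$. Each point of $Z$ would then either come within $\delta$ of $0$ before time $i_0$, or share $i_0$ symbols with $y_0$. This would give $|Z|\le Mi_0\delta+Me^{-\gamma i_0}$, a contradiction.

At the first $i$ with $0\in Y_i$ the symbols differ, and the itinerary of $f(x)$ is the larger. That itinerary is at most $\mathbf K(a)$, so monotonicity forces $t<0$. Thus $J>0$. ∎

## III. Entropy Rate For Nearby Sources

Define the spike $\sigma$ by $\sigma(a-u)=u^{-1/2}1_{0<u\le1}$, and put
$$W(h)=\Phi(T_{-h}\sigma-\sigma),\qquad0\le h\le1.$$

**Theorem 2 (Entropy Response).** As $t\downarrow0$ with $b=a-t\in\Lambda$,
$$|H(b)-H(a)|\le C\sqrt t\,\log^2(1/t),\tag{6}$$
$$H(b)-H(a)=\kappa W(Jt)+o(\sqrt t),\tag{7}$$
where $\kappa=\kappa(t)\in[1/C,C]$.

*Proof.* Write $g=f_b$, and let $\mathcal L_b$ push densities forward by $g$, so that $\mathcal L=T_t\mathcal L_b$. Eq. (3) gives
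$$H(b)-H(a)=\langle\ell-H,\rho_b\rangle=\Phi\big((1-T_t)\rho_b\big).\tag{8}$$
Eq. (4) with $R=1/t$ now proves Eq. (6).

Set $L=\log(1/t)$, $m=\lceil L^{1/3}\rceil$, $\eta=e^{-m}$ and $\chi(x)=(1-x^2/\eta^2)_+$. Call a function *negligible* if its $L^1$ norm is $O(\sqrt t\,e^{-\beta m})$. Each negligible function to which we apply $\Phi$ satisfies the hypothesis of Eq. (4) with $K=t^{-o(1)}$, by Lemma 2. Its $\Phi$-value is therefore $o(\sqrt t)$.

For both maps, $\eta^2S_m\le Mm^3(4/e^2)^m\to0$. By Lemma 1, the next $m$ iterates of a point of $[-\eta,\eta]$ stay at distance at least $1/(2Mm^2)$ from $0$.

**Claim A.** For some $\kappa\in[1/C,C]$, the function $(1-T_t)\big(\rho_b-\kappa\sum_{j=1}^m\mathcal L_b^j\chi\big)$ is negligible.

The function $\omega=1-\sum_{i<m}\chi\circ g^i$ takes values in $[0,1]$, and
$$\rho_b=\sum_{j=1}^m\mathcal L_b^j(\chi\rho_b)+\mathcal L_b^m(\omega\rho_b).$$
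In the last term, first replace $\rho_b$ by the density at time $k-m$ of the source $b$. Up to normalization, we obtain $\sum_vv\,\omega_v$ over halves of order $k$. Here $\omega_v$ is $\omega$ composed with the appropriate inverse branch of $g^m$.

We have $|\chi'/g'|\le\eta^{-2}$, and at most one of $m$ consecutive iterates lies in $[-\eta,\eta]$. So $\omega_v$ has Lipschitz constant at most $\lambda=\eta^{-2m}=t^{-o(1)}$.

If $v$ has age at most $m$, then $\omega_v$ vanishes at its image endpoint $y_*$. Consequently
$$\operatorname{Var}(v\omega_v)\le\lambda\|v\|_1+\lambda\int|y-y_*|\,|dv|=2\lambda\|v\|_1.$$
For older halves, $\|(1-T_t)(v\omega_v)\|_1\le\|(1-T_t)v\|_1+\lambda t\|v\|_1$. Summing over all halves with Lemma 2 gives $C\sqrt t\,e^{-\gamma m/2}+C\lambda t$. Averaging over $k$ shows that $(1-T_t)\mathcal L_b^m(\omega\rho_b)$ is negligible.

Next, let $\tilde\rho$ approximate $\rho_b$ as in Lemma 3, and put $\kappa=\tilde\rho(0)$. Since $\mu_b[-\eta,\eta]\ge\eta/M$, we have $1/(3M)\le\kappa\le C$. Up to $t$ in $L^1$, the function $\chi\rho_b-\kappa\chi$ equals $\chi(\tilde\rho-\kappa)$, whose variation is at most $C\eta L^4$. Part 3 of Lemma 2 completes the proof of Claim A.

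**Claim B.** Put $\sigma_0=\mathcal L\chi$ and $\sigma_1=T_{-Jt}\sigma_0$. Then $\mathcal L_b^m\chi-\mathcal L^{m-1}\sigma_1$ is negligible.

For $y\in[a-\eta^2,a]$ we have $|g^{m-1}(y-t)-f^{m-1}(y)|\le4^mt$. Also $|(f^{m-1})'|\ge1/(2M)$ within $2\eta^2$ of $a$. Hence there is $\theta(y)=y+O(t^{1-o(1)})$ with
$$f^{m-1}(\theta(y))=g^{m-1}(y-t).$$
These two orbits stay within $t^{1-o(1)}$ of each other and at distance at least $1/(2Mm^2)$ from $0$. The chain rule gives $\theta'=1+O(t^{1-o(1)})$, and Lemma 1 gives
$$\theta(a)=a-J_{m-1}t+O(t^{2-o(1)})=a-Jt+O(te^{-\gamma m}).$$

Now $\mathcal L_b^m\chi=\mathcal L^{m-1}\theta_*\sigma_0$, where $\theta_*$ denotes pushforward, and $\sigma_0(a-u)=u^{-1/2}(1-u/\eta^2)_+$. Both this function and $u$ times its derivative are $O(u^{-1/2})$. So $\theta_*\sigma_0$ is within $t^{1-o(1)}$ in $L^1$ of $T_{\theta(a)-a}\sigma_0$. The remaining translation to $\sigma_1$ costs $O(\sqrt t\,e^{-\gamma m/2})$. This proves Claim B.

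By Eq. (8) and Claim A, up to $o(\sqrt t)$, the difference $H(b)-H(a)$ is $\kappa$ times
$$\sum_{j=1}^m\Phi\big(\mathcal L_b^j\chi-\mathcal L\mathcal L_b^{j-1}\chi\big)=\Phi(\mathcal L_b^m\chi)+\sum_{j=1}^{m-1}\langle\ell-H,\mathcal L_b^j\chi\rangle-\Phi(\sigma_0).$$
On the other hand,
$$\Phi(\sigma_1)=\Phi(\mathcal L^{m-1}\sigma_1)+\sum_{j=1}^{m-1}\langle\ell-H,\mathcal L^{j-1}\sigma_1\rangle.$$
The first terms agree to $o(\sqrt t)$ by Claim B. The sums integrate $\ell$ at $g^{j-1}(y-t)$ and at $f^{j-1}(y-Jt)$ against $\sigma_0(y)\,dy$. These points are $O(4^mt)$ apart and at distance at least $1/(2Mm^2)$ from $0$, so the sums agree to $t^{1-o(1)}$.

We obtain $H(b)-H(a)=\kappa\Phi(\sigma_1-\sigma_0)+o(\sqrt t)$. Finally, $\operatorname{Var}(\sigma-\sigma_0)\le2/\eta$, so $(T_{-Jt}-1)(\sigma-\sigma_0)$ is negligible. This proves Eq. (7). ∎

It remains to find the size of $W$ at scale $n^{-2}$. We use a form of hyperbolic times [28]. For $n\ge2$, let $k(n)$ be the first $k$ with $D_k\ge n^2$.

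**Lemma 8 (Good Lengths).** For every $\epsilon>0$ there is a set $\mathcal N$ of lower logarithmic density at least $1-\epsilon$ such that, for $n\in\mathcal N$, $k=k(n)$ and $0\le j\le k$,
$$S_j\le Cn^2e^{-(k-j)H/4},\qquad4^{j-k}n^2\le D_j\le4n^2.\tag{9}$$
Here, and in Lemmas 9 and 11, constants may depend on $\epsilon$.

*Proof.* The bounds on $D_j$ hold for every $n$, because $|f'|\le4$.

Let $\epsilon'>0$. By the mean ergodic theorem, we can write $\ell-H=u-u\circ f+r$ with $u$ continuous and $\mu(|r|)\le\epsilon'H/4$. The function $|r|+\ell$ extends continuously to $0$. So (K2) shows that the averages of $|r(c_i)|$ tend to $\mu(|r|)$.

By the one-sided maximal inequality, all $k$ outside a set of upper density at most $\epsilon'$ satisfy $\sum_{j<i\le k}|r(c_i)|\le(k-j)H/4$ for every $j\le k$. For these $k$,
$$|\log(D_k/D_j)-(k-j)H|\le2\|u\|_\infty+(k-j)H/4.$$
Hence $D_j/|c_{j+1}|=2D_j^2/D_{j+1}\le CD_ke^{-(k-j)H/4}$ for $j<k$. Summing gives Eq. (9).

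Finally, $k(n)=O(\log n)$, and the lengths sharing a value of $k(n)$ have $\sum1/n\le1$. The omitted lengths therefore have upper logarithmic density $O(\epsilon')$. ∎

Put $W_n(w)=nW(w/n^2)$.

**Lemma 9 (Bounded Response).** For each $K$, the functions $W_n$ are uniformly bounded on $[0,K]$ for large $n\in\mathcal N$.

*Proof.* With $k=k(n)$, define
$$F_n(u)=\Phi\big(n^21_{[a-u/n^2,\,a]}\big)-u(\log n^2-kH),\qquad0\le u\le2n^2.$$
For $u<u'$ and $\psi=n^21_{[a-u'/n^2,\,a-u/n^2]}$, Eq. (3) gives
$$F_n(u')-F_n(u)=\Big\langle\log\frac{|(f^j)'|}{n^2}+(k-j)H,\ \psi\Big\rangle+\Phi(\mathcal L^j\psi).\tag{10}$$

Let $R=2+u'+1/(u'-u)$ and $j=\max(0,k-\lceil C_1\log R\rceil)$. For large $C_1$, Eq. (9) gives $RS_j/n^2\le\epsilon_0$, so Lemma 1 applies on the support of $\psi$. The function paired with $\psi$ is then $O(\log R)$. The density $\mathcal L^j\psi$ is convex on an interval and at most $R^C$, so its variation is at most $4R^C$. Applying Eq. (4) with a large power of $R$, we get
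$$|F_n(u')-F_n(u)|\le C(u'-u)\log^2\!\Big(2+u'+\frac1{u'-u}\Big).\tag{11}$$

Decomposing $\sigma$ into level sets gives
$$W_n(w)=\int_0^\infty\big[F_n(w+z)-F_n(w)-F_n(z)\big]\,d\lambda,\qquad z=\min(\lambda^{-2},n^2).\tag{12}$$
To justify the interchange, truncate the height of the spike, use uniform convergence of the series, and remove the truncation by continuity of $\Phi$.

For $w\le K$, Eq. (11) bounds the integrand by $C_K\min\{\lambda^{-3/2},\log^2(2+\lambda^{-2})\}$. This is integrable. ∎

**Lemma 10 (Equal Exponents Are Exceptional).** Only countably many parameters have two cycles of different exact periods $q,q'$ whose multipliers satisfy $|\lambda|^{1/q}=|\lambda'|^{1/q'}$.

*Proof.* Fix $q\ne q'$, and consider the algebraic set in $\mathbb C^3$ given by
$$f_a^q(y)=y,\qquad f_a^{q'}(y')=y',\qquad\lambda^{2q'}=\lambda'^{\,2q},$$
where $\lambda=(f_a^q)'(y)$ and $\lambda'=(f_a^{q'})'(y')$. It is finite over the $a$-plane. If infinitely many of its points have exact periods $q,q'$, one of them lies on an irreducible curve $\Gamma$ in the set.

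Periodic points satisfy $|y|\le1+\sqrt{|a|}$, and hence $|y|^2\ge|a|-1-\sqrt{|a|}$. So $\lambda$ is a proper holomorphic function on $\Gamma$, and it has a zero. There both cycles contain $0$, so they coincide.

Both periods are still exact at this zero. Indeed, with multiplier $0$, the implicit function theorem would continue a smaller period locally, and hence along all of $\Gamma$. Thus $q=q'$, a contradiction. ∎

**Lemma 11 (No Cancellation).** If $a$ is outside the countable set of Lemma 10, there are $K,\beta>0$ such that
$$\int_0^K\min(1,|W_n(w)|)\,dw\ge\beta\quad\text{for all large }n\in\mathcal N.$$

*Proof.* Otherwise $W_n\to0$ locally in measure along a subsequence of $\mathcal N$. By Eq. (11), we may assume that $F_n\to F$ locally uniformly, and $F$ also obeys Eq. (11). Dominated convergence in Eq. (12) gives, for almost every $w\ge0$,
$$\int_0^\infty[F(w+z)-F(w)-F(z)]\,z^{-3/2}\,dz=0.$$

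**Claim A.** $F$ is linear.

Fix $h>0$ and put $G(u)=F(u+h)-F(u)$. Then $G(u)=O(\log^2(2+u))$, and for almost every $w\ge0$,
$$\int_0^\infty[G(w+z)-G(w)]\,z^{-3/2}\,dz=0.\tag{13}$$
For smooth $\psi$ compactly supported in $(0,\infty)$, let $v(w)=\pi^{-1}\int_0^\infty\psi'(w-z)z^{-1/2}dz$. This function is smooth, vanishes for $w\le0$, and satisfies $|v|+|v'|=O((1+w)^{-3/2})$. Abel's formula says that $\int_0^\infty v(u-z)z^{-1/2}dz=\psi(u)$. Differentiating and integrating by parts,
$$\int_0^\infty[v(u)-v(u-z)]\,z^{-3/2}\,dz=2\psi'(u).$$

Integrate Eq. (13) against $v$ and move the shift onto $v$. Fubini's theorem applies, by Eq. (11) and the bound
$$\int_0^\infty|G(u)|\,|v(u)-v(u-z)|\,du\le C\min(z,1)\log^2(2+z).$$
We obtain $\int G\psi'=0$, so $G$ is constant. Thus $F$ is additive and continuous, and $F(u)=\alpha u$ for some $\alpha$.

**Claim B.** There are an interval $U\subset A$ and a continuous $\varphi$ on $U$ such that $\Phi(\psi)=\langle\varphi,\psi\rangle$ for all $\psi$ of bounded variation supported in $U$.

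Let $\zeta_n(u)=f^{k(n)}(a-u/n^2)$ on a small fixed interval $[0,r_0]$. By Eq. (9) and Lemma 1, we have $|\zeta_n'|\in[\frac12,8]$, and $\log|\zeta_n'|$ is uniformly Lipschitz. Pass to a subsequence converging in $C^1$ to a diffeomorphism $\zeta$ onto an interval $U$. Since $0$ is interior to $A$, we have $U\subset A$.

Take $j=k(n)$ in Eq. (10) and pass to the limit. For every interval $Q\subset[0,r_0]$,
$$\alpha|Q|=\int_Q\log|\zeta'|+\Phi(\zeta_*1_Q).$$
This is the claim for $\psi=\zeta_*1_Q$, with $\varphi=(\alpha-\log|\zeta'|)\circ\zeta^{-1}$. Approximation by step functions of bounded variation, and continuity of $\Phi$, give the general case.

Now let $y$ be a point of period $q$ in the interior of $U$. Apply Eq. (3), with $j=q$, to smooth probability densities concentrating at $y$. By Claim B, both $\Phi$-terms tend to $\varphi(y)$. Hence $\log|(f^q)'(y)|=qH$.

By (K6), the interior of $U$ contains periodic points of infinitely many periods. This contradicts the choice of $a$. ∎

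**Theorem 3 (Main Theorem).** Let $\widetilde H_n$ be any sequence of estimators, possibly randomized, and put
$$e_n(a)=E_a\min\big(1,\ n|\widetilde H_n-H(a)|\big).$$
For almost every chaotic $a\in(1,2)$,
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{e_n(a)}n>0.$$
In particular, $\widetilde H_n-H(a)$ is not $o_P(1/n)$, even along a set of lengths whose lower logarithmic density is sufficiently close to $1$.

*Proof.* Suppose instead that the logarithmic averages tend to $0$ on a Borel set $B\subset\Lambda$ of positive measure. By Theorem 1, there is $w_0>0$ such that $\|P_a-P_b\|_{\rm TV}\le\frac12$ whenever $a,b\in B$ and $|a-b|\le w_0/n^2$. Le Cam's two-point argument, which integrates the triangle inequality against $\min(P_a,P_b)$, gives
$$\min(1,n|H(a)-H(b)|)\le2e_n(a)+2e_n(b).$$
Define
$$\Omega_n(a)=\int_0^{w_0}1_B(a-w/n^2)\,\min\big(1,\ n|H(a-w/n^2)-H(a)|\big)\,dw.$$
Then $\int_B\Omega_n\le4w_0\int_Be_n$. By dominated convergence, the logarithmic averages of $\int_B\Omega_n$ tend to $0$.

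Let $a\in B$ be a density point outside the set of Lemma 10. Take $\mathcal N$ from Lemma 8 with $\epsilon=\frac12$, take $K$ from Lemma 11, and fix an integer $r$ with $r^2Jw_0\ge K$. For $n'\in\mathcal N$ and $n=\lfloor n'/r\rfloor$, Eq. (7) gives
$$n\big(H(a-w/n^2)-H(a)\big)=\kappa\,\frac n{n'}\,W_{n'}\!\Big(Jw\frac{n'^2}{n^2}\Big)+o(1),$$
uniformly over $w\le w_0$ with $a-w/n^2\in B$.

The excluded values of $w$ have measure $o(1)$, and the argument of $W_{n'}$ covers $[0,K]$. By Lemma 11, $\Omega_n(a)$ is bounded away from $0$ for all large $n$ of this form. These $n$ have positive lower logarithmic density.

Thus the logarithmic averages of $\Omega_n(a)$ have a positive lower limit for almost every $a\in B$. Fatou's lemma gives a contradiction. ∎

## IV. Algorithmic Implementation

The following estimator attains the order in Theorem 3. It uses $O(n^5)$ real arithmetic operations and evaluations of $\ell$; we have not optimized this cost.

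> **Algorithm 1.** Input: a string $s$ of length $n$. Output: $\widehat H_n$.
>
> 1. If the last $\lfloor n/2\rfloor$ symbols have a period at most $\log n$, return $0$.
> 2. Find the largest $\hat a\in n^{-2}\mathbb Z\cap[1,2]$ excluded by $s$. If there is none, return $0$.
> 3. Draw $b$ uniformly from $[\hat a-n^{-2},\hat a]$.
> 4. Simulate $n^3$ independent orbits of $f_b$, each of length $n^2$, from uniform initial points in $[-b,b]$. Return the average of $\ell$ over all simulated points.

Step 3 makes it unlikely that $b$ falls in a periodic window near a typical chaotic $a$.

**Theorem 4 (Achievability).** For almost every $a\in(1,2)$,
$$\widehat H_n-H(a)=O_P(\log^2n/n).$$
Moreover, for each $\epsilon>0$ there is a set of lengths, depending on $a$ and of lower logarithmic density at least $1-\epsilon$, along which $\widehat H_n-H(a)=O_P(1/n)$.

*Proof.* For all but countably many regular parameters, the attracting cycle avoids $0$. The symbols are then almost surely eventually periodic, and Step 1 eventually returns the exact answer.

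For $a\in\Lambda$, Step 1 accepts at most $2n$ final words. Each has exponentially small probability by (K4) and (K5), so we may ignore this step.

Let $\Lambda'$ consist of those $b\in\Lambda$ for which all partial sums of $\sum_k(E_b\,\ell(x_k)-H(b))$ are at most $M$ in modulus. By Lemma 5, countably many such sets cover almost all chaotic parameters. We may therefore assume that $a\in\Lambda'$ is a density point of $\Lambda'$.

By Lemmas 6 and 7, with probability tending to $1$ the algorithm reaches Step 3, and $t=a-b$ is positive and $O_P(n^{-2})$. The conditional density of $b$ is at most $n^2$. So for each fixed $K$,
$$\Pr\big(t\le K/n^2,\ b\notin\Lambda'\big)\le n^2\big|[a-K/n^2,a]\setminus\Lambda'\big|\to0.$$

For $b\in\Lambda'$, Step 4 has bias at most $M/n^2$. Its variance is $O(n^{-3})$, since Eq. (1) bounds $E_b\,\ell(x_k)^2$ uniformly. Hence $\widehat H_n=H(b)+o_P(1/n)$, and Eq. (6) proves the first assertion.

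For $n\in\mathcal N$, Eq. (7) and Lemma 9 give
$$n\big(\widehat H_n-H(a)\big)=\kappa W_n(Jtn^2)+o_P(1)=O_P(1).\qquad∎$$

The intervals $\widehat H_n\pm\log^3n/n$ thus have coverage tending to $1$ for almost every parameter. This coverage cannot be made uniform. The argument is the familiar one from one-sided inference [29].

**Theorem 5 (No Distribution-free Confidence Bound).** Fix $n$. Suppose that an interval computed from $s$ contains $H(a)$ with probability at least $1-\alpha$ for almost every $a\in(1,2)$. Then, for every $a$, it contains $0$ with probability at least $1-\alpha$. For almost every chaotic $a$, its length is at least $H(a)$ with probability at least $1-2\alpha$.

*Proof.* Write $x_0=ay$ with $y$ uniform on $[-1,1]$. At any given $a$, the first $n$ symbols are locally constant in the parameter for all but finitely many $y$. So $P_a$ is continuous in $a$.

The interval contains $0$ with probability at least $1-\alpha$ at almost every regular parameter. These parameters are dense, so the same holds everywhere. A union bound gives the last assertion. ∎

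## V. Summary & Conclusion

For the logistic symbol source with a uniform initial point, the optimal exponent for entropy rate estimation is $1$ at almost every chaotic parameter. This is three times the exponent stated in [1] for probabilistic automata, and twice the central limit exponent. The lower bound covers all estimators, while the upper bound uses knowledge of the family.

The bounds match in order, with no logarithmic factor, outside a set of lengths of arbitrarily small logarithmic density. At the remaining lengths we leave a possible gap of $\log^2n$. The results hold almost everywhere, so they make no assertion about the particular values $1.7499$ and $1.75$ tested in [1].
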